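# Rational Locking of Vocabularies in High-Resolution Quantization Games on Rooted Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantization game of Mani, Varshney, and Pentland, each agent chooses $M$ words to represent both her own source and the words she hears. We determine how coexisting equilibrium vocabularies are related as $M\to\infty$. The setting is an acyclic network with a single root, continuous positive source densities on $[0,1]$, squared error, and noise bounded by a small multiple of $1/M$.

For almost every two-parameter perturbation of each listener's source, and however weak the communication, all Nash equilibria become locally periodic. Near a typical signal value, the vocabularies of all agents repeat with a common period, so their word counts stand in rational ratios.

For an agent who hears only the root, we find the limiting point density and loss with no perturbation. The cube root in the Panter–Dite formula is replaced by a complete devil's staircase. It is continuous and nondecreasing, has a plateau at every rational value in its range, and is irrational only on a set of Hausdorff dimension zero. The two vocabularies coincide on the plateau at one. Under a regularity condition on the likelihood ratio, we derive a square-root law for this overlap at low communication frequency.

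> *"No two languages are ever sufficiently similar to be considered as representing the same social reality."* — E. Sapir [1]

## I. Introduction

People in different surroundings need different distinctions, while people who talk to one another need the same words. Mani, Varshney, and Pentland [2], [3] expressed this tension as a game in which the agents of a network design quantizers. Their main message is that several vocabularies can coexist in equilibrium, with more overlap between agents who talk often and have similar sources. They support it qualitatively and numerically. This leaves a basic question open: when connected agents do not share a vocabulary, how are their vocabularies related?

Classical high-resolution theory suggests that they are hardly related at all. An isolated agent with source density $p$ places her words with density proportional to $p^{1/3}$ [4], [5]. For two isolated agents, the ratio of word densities is proportional to $(p_1/p_0)^{1/3}$, which is typically irrational almost everywhere. One might expect communication simply to replace $p_1$ by a mixture of $p_1$ and $p_0$. But what a listener hears is concentrated on the speaker's words. These are spaced on the same scale as her own, so they never average out.

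Here we show that the vocabularies lock together. We consider squared error, continuous positive sources, small bounded noise, and acyclic networks with one root, in the limit of many words.

- For almost every choice of sources, in the sense of Section II, every equilibrium is locally periodic, with one period common to the whole network (Theorem 1). In one range of signals a listener may use three words for every two of the speaker's, and in another five for every four.
- For an agent who hears only the root, the ratio of word densities is a complete devil's staircase in the likelihood ratio $p_1/p_0$ (Theorem 2). Even linear source densities can produce a point density resembling the Cantor function.
- For such an agent, the overlap with the root is one step of this staircase, and we compute its size when communication is rare (Corollary 1).

Equilibria in Voronoi partitions were studied for a sender and a receiver by Jäger, Metzger, and Riedel [6]. Quantizers also arise as partition equilibria in recent work on opinion dynamics [7]. We know of no earlier high-resolution description of coexisting vocabularies.

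Our tools come from the Frenkel–Kontorova model of a chain of atoms on a periodic substrate. Lemma 1 adapts Aubry–Mather theory [8]–[10] to the nonsmooth energy that occurs here. It uses the effective potentials of Chou and Griffiths [11] and follows Mather's result on corners at rational rotation numbers [12]. Aubry found complete staircases in solvable models [13]. MacKay [14] and Bousch [15] obtained sets of dimension zero by playing exponential estimates against the low complexity of rotations, an idea we also use. Most recently, Shi and Xue [16] proved that a twist map whose minimal configurations are uniformly hyperbolic has a complete staircase as a function of the cohomology class.

Completeness in that sense does not settle the game. The shadow price of a word turns out to be the same at all signal values, and it is set by the equilibrium. What varies with the signal is the energy itself, so a whole range of signals could in principle sit at one irrational ratio. The main new steps are to exclude this (Lemmas 4 and 5), and to do so for all prices at once, so that periodicity propagates through the network.

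## II. Problem Statement

There are agents $0,1,\dots,N$ and a stochastic communication matrix $\mathbf P$. Agent $i$ has a true signal $X_i$ and an observed signal $\hat X_i$. With probability $P_{ii}$, the signal $X_i=\hat X_i$ is drawn from her physical source $p_i$. With probability $P_{ij}$ she hears agent $j$, in which case
$$X_i=X_j,\qquad \hat X_i=q_j(\hat X_j)+\eta .$$
The choices of speaker and the noise terms are independent of everything else.

Her strategy $q_i$ is a regular quantizer with $M\ge2$ words, meaning that its cells are intervals containing their words. Her vocabulary is $\mathcal Y_i$, and her loss is
$$\Delta_i=\mathbb E\big[(X_i-q_i(\hat X_i))^2\big].$$
An equilibrium always means a pure Nash equilibrium.

**Assumption 1.** Each $p_i$ is continuous and positive on $[0,1]$.

**Assumption 2.** The network is acyclic with single root $0$. That is, $P_{ij}=0$ for $j>i$, and $0<P_{ii}<1$ for $i\ge1$.

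**Assumption 3.** The noise satisfies $|\eta|\le\eta_0/M$, where $\eta_0>0$ is the constant in Proposition 1.

Agents may hear several speakers, and log-concavity is not required. Write
$$Z=\int_0^1p_0^{1/3},\qquad \lambda_0=p_0^{1/3}/Z .$$

**Definition 1.** Take any sequence of equilibria with $M\to\infty$. Choose $x$ uniformly among the root's words, and magnify the vocabularies about it:
$$Y_i=M\lambda_0(x)\,(\mathcal Y_i-x).$$
A *local limit* is a subsequential limit in law of $(x,Y_0,\dots,Y_N)$, with sets converging locally, word by word. It is *commensurate* if, almost surely, some integer $Q\ge1$ satisfies $Y_i+Q=Y_i$ for all $i$. The period $Q$ may be random.

To speak of almost every choice of sources, we keep $p_0$ fixed and put
$$p_i^{\xi}(x)=p_i(x)+\xi_{i1}\cos\pi x+\xi_{i2}\cos2\pi x,\qquad i\ge1 .$$
Here $\xi$ ranges over the open subset of $\mathbb R^{2N}$ on which these densities are positive.

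Throughout, $c$ and $C$ are positive constants that may change from line to line.

## III. Main Results

For a measure $\nu$, the distortion between consecutive words $x\le y$ is
$$h(x,y)=\int_{[x,y)}\min(t-x,\,y-t)^2\,d\nu(t).$$
Comparing integrands gives the Monge inequality
$$h(x,y')+h(x',y)\le h(x,y)+h(x',y'),\qquad x\le x'\le y'\le y. \tag{1}$$
For Lebesgue measure, $h=(y-x)^3/12$, and (1) is strict when $x<x'$ and $y'<y$.

We begin with existence and a priori bounds. The reduction to observed distortion follows [3, Theorem 2].

**Proposition 1.** *There are $c,C,\eta_0>0$, depending only on $\mathbf P$ and the sources, with the following properties. Equilibria exist. They are exactly the profiles in which each $q_i$ is an optimal $M$-word quantizer for*
$$\nu_i=P_{ii}\,p_i\,dx+\sum_{j<i}P_{ij}\,\mu_j, \tag{2}$$
*where $\mu_j$ is the image of $\nu_j$ under $q_j$. Consecutive words are between $c/M$ and $C/M$ apart. Moreover, $\mathcal Y_i$ minimizes*
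$$\int\operatorname{dist}(t,\mathcal Y)^2\,d\nu_i+\vartheta_i|\mathcal Y|$$
*over vocabularies of every size, for a price satisfying $c\le M^3\vartheta_i\le C$.*

*Proof.* First consider optimal quantizers in the recursion (2). Let $D_n$ be the least distortion of $\nu_i$ with $n$ words. Take optimal codebooks $y_1<\dots<y_{n-1}$ and $y'_0<\dots<y'_n$, padded with $-\infty$ on the left and $+\infty$ on the right. Their termwise minimum and maximum each have $n$ finite words. Hence (1) gives $2D_n\le D_{n-1}+D_{n+1}$, as in [17].

It follows that $\vartheta_i=D_M-D_{M+1}$ is a valid price. Convexity and $D_n\le1/(4n^2)$ give $\vartheta_i\le CM^{-3}$.

Adding the midpoint of a word-free interval of length $r$ gains at least $cr^3$, so $cr^3\le\vartheta_i$. All such intervals therefore have length at most $C/M$. One of them has length at least $1/(M+1)$, so $\vartheta_i\ge cM^{-3}$.

Suppose inductively that each $\mu_j$, $j<i$, has atoms whose masses and spacings are of order $1/M$. Then every cell of $q_i$ has mass at most $C/M$. Since words are centroids, deleting a word at distance $r$ from its neighbor costs at most $Cr^2/M$. This cost is at least $\vartheta_i$, so $r\ge c/M$. The induction hypothesis now holds for $\mu_i$.

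Next, let an atom of mass $m$ lie at distance $r$ from a boundary of its cell. Reassigning it to the adjacent word $y'$ costs at most $Cr/M^2$. Recentering $y'$, whose cell had mass $m'$, then gains at least $cM^{-2}m^2/(m+m')\ge cM^{-3}$. Thus $r\ge c/M$. Choose $\eta_0$ below this last constant. Noise then changes no decoding decision of these quantizers.

Finally, suppose the agents $j<i$ use such quantizers and satisfy $\mathbb E[X_j\mid q_j(\hat X_j)]=q_j(\hat X_j)$. Let $V$ be the signal reaching $i$ before noise is added. It has law $\nu_i$, and $\mathbb E[X_i\mid V,\hat X_i]=V$. Therefore
$$\Delta_i=\sum_{j<i}P_{ij}\Delta_j+\mathbb E\big[(V-q_i(\hat X_i))^2\big]. \tag{3}$$
The last term is at least $D_M$, with equality exactly for the optimal quantizers of $\nu_i$. Their centroid condition continues the induction. ∎

In particular, the magnified vocabularies range over a compact space, so local limits exist.

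### A. Quantizing a Periodic Environment

A *comb* is a nonzero periodic measure $\omega$ consisting of finitely many atoms per period. After rescaling, its period is $1$ and its atoms are $t_m+n$, where $0=t_1<\dots<t_K<1$ and $n\in\mathbb Z$. The mass at $t$ is $\omega_t$. The *unit comb* is $\sum_n\delta_n$.

Let $\nu=a\,dt+\omega$ with $a>0$. A *ground state at price* $\theta>0$ is an increasing sequence $Y=(y_k)_{k\in\mathbb Z}$, unbounded in both directions, whose cost
$$\int\operatorname{dist}(t,Y)^2\,d\nu+\theta|Y|$$
cannot be lowered by adding and removing finitely many words. Only changes in this cost are used, and they are finite.

The arguments of Proposition 1 bound the gaps $d_k=y_{k+1}-y_k$ above and below. They also show that no boundary $b_k=(y_k+y_{k+1})/2$ is an atom. If $\mathcal C_k$ is the set of atoms in cell $k$, the centroid condition is
$$\frac a8\,(d_k^2-d_{k-1}^2)=\sum_{t\in\mathcal C_k}\omega_t\,(y_k-t). \tag{4}$$

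We record three further facts.

- Two consecutive words determine a ground state, because $\int_{(b_{k-1},b)}(t-y_k)\,d\nu$ is strictly increasing for $b>y_k$.
- Limits of ground states, for converging measures and prices, are ground states. Any finite improvement of the limit would also improve the approximants.
- If $\omega=0$, then (4) makes all gaps equal, and optimality makes them $(6\theta/a)^{1/3}$.

We also need a family of assignments of atoms to words. Call $z=(\alpha,\phi_1,\dots,\phi_K)$ *admissible* if $\alpha>0$ and $\phi_1\le\dots\le\phi_K\le\phi_1+1$. For $s\in\mathbb R$, the *code* $(z,s)$ is the assignment
$$\mathcal C_k=\{t_m+n:\ s+(k-1)\alpha<\phi_m+n\le s+k\alpha\}.$$

**Lemma 1.** *For each comb there are functions $\alpha(a,\theta)>0$ and $F(a,\theta)$ with these properties.*

1. *Every ground state has $1/\alpha$ words and cost $F$ per unit length. Every finite chain $x_0\le\dots\le x_n$ satisfies*
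$$\sum_{k<n}[h(x_k,x_{k+1})+\theta]\ge F(x_n-x_0)-C .$$
2. *The spacing $\alpha$ is continuous in $a$, $\theta$ and the comb. It tends to $(6\theta/a)^{1/3}$ as the masses of the comb tend to zero.*
3. *The map $\alpha(a,\cdot)$ is nondecreasing onto $(0,\infty)$. It takes each rational value on an interval of positive length.*
4. *Suppose $\alpha=Q/R$ is rational. If a ground state $Y$ is a limit of translates $Y-n_j$ with integers $n_j\to\infty$, then $y_{k+R}=y_k+Q$.*
5. *Suppose $\alpha$ is irrational. For some admissible $z$ with first coordinate $\alpha$, and almost every $s$, the code $(z,s)$ is the assignment of a ground state.*

*Proof.* Let $F$ be the infimum of cost per unit length over chains whose total length is a positive integer. Any chain can be completed to one of these by a link of length at most $1$. This proves the inequality in part 1.

Put $\tilde h(x,y)=h(x,y)+\theta-F(y-x)$. Let $U(y)$ be the infimum of $\sum\tilde h$ over finite chains ending at $y$. The function $U$ is bounded and periodic. It is also Lipschitz: one can truncate a chain, or stretch its last link, which has bounded length in a nearly optimal chain. The *slack*
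$$\sigma(x,y)=\tilde h(x,y)+U(x)-U(y)$$
is therefore continuous and nonnegative. It equals $\theta$ on the diagonal and grows superlinearly in $y-x$.

Call a two-sided chain *tight* if all its links have zero slack. Tight chains exist, as limits of suitable integer translates of periodic chains approaching $F$. They are ground states.

Conversely, every ground state has finite total slack. Indeed, any stretch of it can be replaced by part of a tight chain and two links of bounded length. Every limit of its distant integer translates is therefore tight.

Two tight chains sharing a word coincide. Splicing them at that word gives another tight chain, and two consecutive words determine a ground state. Tight chains also cannot cross, by the strict form of (1). Hence, on the closed set $A$ of their words, the next-word map $T$ is an increasing bijection commuting with unit translation. Extend it linearly across the gaps of $A$.

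Poincaré's theory of circle homeomorphisms [18, Ch. 11] gives a number $\alpha$ with $|T^kx-x-k\alpha|\le1$, and the following alternatives:

- If $\alpha=Q/R$, every forward orbit of $T^R-Q$ converges to a fixed point.
- If $\alpha$ is irrational, there is a continuous nondecreasing $\Pi$ with $\Pi(x+1)=\Pi(x)+1$ and $\Pi(Tx)=\Pi(x)+\alpha$.

Part 1 follows, because distant stretches of a ground state are close to tight chains. For part 2, take limits of tight chains, which preserve the bound $|y_k-y_0-k\alpha|\le1$. In part 4, $Y$ is tight, so $y_{k+R}-y_k-Q\to0$ as $k\to\infty$. Being a limit of its distant translates, $Y$ is periodic.

For part 5, define $x_m$ by $(x_m+Tx_m)/2=t_m$, and put $\phi_m=\Pi(x_m)$. The atom $t_m+n$ lies in cell $k$ of a tight chain exactly when $y_{k-1}<x_m+n<y_k$. Applying $\Pi$ gives the code with $s=\Pi(y_0)$, except for countably many $s$. Every $s$ occurs, since $\Pi(A)$ is closed and invariant under translation by $1$ and by $\alpha$.

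It remains to prove part 3. Part 1 gives
$$F(a,\theta')\le F(a,\theta)+\frac{\theta'-\theta}{\alpha(a,\theta)} . \tag{5}$$
Using this in both directions proves monotonicity. Adding or deleting a word shows that $d_k\le C\theta^{1/3}$ and $\theta\le C(1+\theta^{1/3})d_k^2$. With continuity, this gives the range.

Suppose the value $Q/R$ were taken only at $\theta$. Take tight chains for prices $\theta_j\downarrow\theta$, with spacings $\alpha_j>Q/R$. By (5), their mean slack, measured at price $\theta$, is $o(\alpha_j-Q/R)$. The bounded integers
$$\lfloor b_{k+R}\rfloor-\lfloor b_k\rfloor-Q$$
have mean $R\alpha_j-Q$, so they are positive with frequency at least $c(\alpha_j-Q/R)$. By averaging, we can choose such an index $k$ with vanishing total slack in a growing window around it.

After translation, the limit is a tight chain at price $\theta$ with $b_0<0$ and $b_R>Q$. The inequalities are strict because integers are atoms. Prices increasing to $\theta$ similarly give a tight chain with $b'_0>0$ and $b'_R<Q$. These two chains cross, a contradiction. ∎

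The next lemma connects ground states to the game.

**Lemma 2.** *In any local limit, $x$ has density $\lambda_0$ and $Y_0=\mathbb Z$. The law is invariant under translating all the $Y_i$ by $1$. There are constants $\theta_i>0$ such that, almost surely, $Y_i$ is a ground state at price $\theta_i$ for*
$$a_i(x)\,dt+\omega_i,\qquad a_i(x)=\frac{P_{ii}p_i(x)}{p_0(x)},\qquad \omega_i=\sum_{j<i}P_{ij}\mu_j .$$
*Here $\mu_j$ is the image of $a_j(x)\,dt+\omega_j$ under the nearest-word map of $Y_j$.*

*Proof.* Magnify lengths by $M\lambda_0(x)$ and masses by $M\lambda_0(x)/p_0(x)$. Distortion is multiplied by $M^3/Z^3$, which does not depend on $x$. Pass to a subsequence on which $M^3\vartheta_i/Z^3\to\theta_i$.

By Proposition 1, the limiting $x$ is almost surely interior. Take limits successively in $i$. Each limiting vocabulary is a ground state. Its boundaries carry no mass, so the image measures converge too.

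For the root, the magnified gaps tend to $(6\theta_0)^{1/3}$, locally uniformly in $x\in(0,1)$. There are $M$ words and $\int\lambda_0=1$, so this spacing is $1$ and $x$ has density $\lambda_0$. Moving to the next root word changes the sampling law by $O(1/M)$. This gives translation invariance. ∎

### B. Irrational Ratios Are Rare

The assignment of a ground state changes with $a$. We now freeze the assignment and let $a$ vary. Let $\psi_k$ stand for any of
$$d_k,\qquad d_k^3,\qquad e_k=\frac{a\,d_k^3}{12}+\sum_{t\in\mathcal C_k}\omega_t(y_k-t)^2 .$$

**Lemma 3.** *Let $z$ range over a compact admissible set. For every code and every $a>0$, equation (4) has a unique solution with gaps bounded away from $0$ and $\infty$. With constants independent of $a$,*
$$c\le d_k\le C,\qquad |y_k-s-k\alpha|\le C .$$
*Every compact interval $J\subset(0,\infty)$ has a complex neighborhood on which $\psi_0$ is analytic in $a$ and uniformly bounded. If two codes agree for $|k|\le n$, their values of $\psi_0$ differ there by at most $Ce^{-cn}$.*

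*Proof.* Let $m_k$ be the mass of $\mathcal C_k$, and let $\bar t_k$ be its centroid when it is nonempty. Nonempty cells occur at bounded distances.

For $\alpha=Q/R$, minimize the convex sum of the $e_k$ over one period, using $|d_k|^3$ and imposing $y_{k+R}=y_k+Q$. This gives (4), with $d|d|$ in place of $d^2$.

Between consecutive nonempty cells $k<k'$, all gaps are equal. If they are the smallest gaps, the equation gives $y_k\le\bar t_k$ and $y_{k'}\ge\bar t_{k'}$. The opposite inequalities hold for the largest gaps. Thus every gap satisfies
$$\min\frac{\bar t_{k'}-\bar t_k}{k'-k}\ \le\ d\ \le\ \max\frac{\bar t_{k'}-\bar t_k}{k'-k}. \tag{6}$$

The maximum of $y_k-k\alpha$ is attained at a nonempty cell. There $d_k\le d_{k-1}$, so $y_k\le\bar t_k\le s+k\alpha+C$. The minimum is treated in the same way. Any finite part of any code is unchanged if $s$ is slightly increased and $\alpha$ is then replaced by a sufficiently close rational. Taking limits proves existence and the bounds in general.

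Let $\delta=y-y'$ be the difference of two solutions. Wherever their assignments agree,
$$(L\delta)_k:=m_k\delta_k-\kappa_k(\delta_{k+1}-\delta_k)+\kappa_{k-1}(\delta_k-\delta_{k-1})=0,\qquad \kappa_k=\frac a8(d_k+d_k'). \tag{7}$$
So $\delta$ is harmonic for the nearest-neighbor walk with conductances $\kappa_k$, killed at $k$ with probability $m_k/(m_k+\kappa_{k-1}+\kappa_k)$. For $a\in J$, this walk is killed within $C$ steps with probability at least $c$, from any start.

This proves the exponential estimate for real $a$, and it bounds $L^{-1}$ uniformly on $\ell^\infty$. It also proves uniqueness, since $\delta$ grows at most linearly. The uniqueness argument applies to any assignment whose nonempty cells occur at bounded distances.

Equation (4) is polynomial in $a$ and $(y_k-s-k\alpha)_k\in\ell^\infty$, with uniformly bounded coefficients. Its linearization is $-L$ with $d'=d$. The analytic implicit function theorem gives uniformly bounded extensions to a fixed complex neighborhood of $J$. Finally, by the two-constants theorem, a bounded analytic function that is $O(e^{-cn})$ on $J$ is $O(e^{-c'n})$ on a smaller neighborhood. ∎

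Write $\bar\psi(z)=\int_0^1\psi_0(z,s)\,ds$. Uniqueness gives $y_k(s)=y_0(s+k\alpha)$ and $y_0(s+1)=y_0(s)+1$. In particular, $\bar d=\alpha$.

These averages can have corners as functions of $z$, so we choose the direction of differentiation carefully. Let $\alpha$ be irrational. Group the $\phi_m$ into classes modulo $\mathbb Z+\alpha\mathbb Z$, and choose a representative $\phi_r$ of each class. Write
$$\phi_m=\phi_r+k_m\alpha+n_m,\qquad z^0=(0,n_1,\dots,n_K),\qquad v=z-z^0 .$$
Every relation $\phi_m-\phi_{m'}+k\alpha=l$ with integers $k,l$ that holds at $z$ also holds at $z^0$. It therefore holds along the line $z+\tau v$. In particular, this line is admissible for small $|\tau|$.

**Lemma 4.** *For irrational $\alpha$, the derivative $\partial_v\bar\psi$ exists and is analytic in $a$. The functions*
$$G_z(a)=\partial_v\bar e-\bar e$$
*have these properties.*

1. *Fix a compact set of $z$, a value of $z^0$, and a compact interval $J$. The corresponding $G_z$ can be covered, in the supremum norm on $J$, by $Cn^C$ balls of radius $e^{-n}$.*
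2. *If $\alpha(a,\theta)$ is irrational, then $\theta=G_z(a)$ for some $z$ with that first coordinate.*
3. *For fixed $z$, we have $G_z(a)=a\alpha^3/6+O(\sqrt a)$ as $a\to\infty$. In particular, $G_z$ is not constant.*

*Proof.* For each pattern $(\mathcal C_k)_{|k|\le n}$, modulo integer translation, choose one code that has it. Let $\psi^{(n)}$ be the value of $\psi_0$ for that code. Lemma 3 gives $|\psi^{(n)}-\psi_0|\le Ce^{-cn}$, also for complex $a$ near $J$.

As a function of $s\in\mathbb R/\mathbb Z$, $\psi^{(n)}$ is a step function. Its breakpoints are among $\phi_m+k\alpha$, $|k|\le n+1$. Its average is therefore continuous in $z$, and affine on each face of the hyperplane arrangement
$$\phi_m-\phi_{m'}+k\alpha\in\mathbb Z,\qquad |k|\le2n+2 .$$
There are $O(n)$ breakpoints, and they move at speed $O(n)$ as $z$ varies. Hence the average of $\psi^{(n+1)}-\psi^{(n)}$ has Lipschitz constant $O(n^2e^{-cn})$.

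For each $n$, the line $z+\tau v$ stays in the face of $z$ for small $|\tau|$. We may therefore differentiate term by term, with exponentially small error, and the limit is analytic in $a$.

Let $y^{r,\pm}$ be the limits of the solutions as $s\to\phi_r\pm0$. The breakpoint $\phi_r+k\alpha$ moves at speed $\phi_r+k\alpha$, so
$$\partial_v\bar\psi=-\sum_r\sum_{k\in\mathbb Z}(\phi_r+k\alpha)\big[\psi_k(y^{r,+})-\psi_k(y^{r,-})\big]. \tag{8}$$

*Part 1.* For an affine function $B$, we have $\partial_vB-B(z)=-B(z^0)$. Thus the $n$th approximation to $G_z$ depends only on $z^0$ and the face containing $z$. Only $O(n^2)$ hyperplanes meet the compact set, so there are $O(n^{2K+2})$ faces. The approximation error is exponentially small, which proves the claim.

*Part 2.* No assignment costs less than the nearest-word assignment. Sum $e_k$ over a long stretch, apply Lemma 1(1), and average over $s$. This gives
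$$\bar e(z')+\theta-F\alpha'\ge0$$
for every admissible $z'$. Equality holds at the point $z$ supplied by Lemma 1(5). The two-sided derivative along $v$ must vanish there. Hence $\partial_v\bar e=F\alpha=\bar e+\theta$.

*Part 3.* Let $a\ge1$. Constants may now depend on $z$, but not on $a$. By (4), $|d_k-d_{k-1}|\le C/a$. A deviation $|d_k-\alpha|=\gamma$ thus persists, up to a factor of two, for $ca\gamma$ steps. Since $y_k-k\alpha$ is bounded,
$$|d_k-\alpha|\le Ca^{-1/2}. \tag{9}$$
In particular, $\bar e=a\alpha^3/12+O(\sqrt a)$.

Because $\alpha$ is irrational, the assignments of $y^{r,+}$ and $y^{r,-}$ differ in a fixed finite set of cells. Their difference $\delta$ has $L\delta$ bounded and supported on that set. So $\delta$ is a linear combination, with bounded coefficients, of finitely many Green's functions $g=L^{-1}\mathbf 1_{\{j\}}$.

Each $g$ is nonnegative and decays at infinity. Summing its equation gives $\sum_km_kg_k=1$ and
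$$\kappa_k(g_k-g_{k+1})=\sum_{l>k}m_lg_l\in[0,1],\qquad k\ge j, \tag{10}$$
with the mirror identity on the left. Thus $g$ is unimodal and has increments $O(1/a)$. Nonempty cells occur at bounded distances, so $\sum_kg_k\le C$. Together with the bound on increments, this gives $\max g\le Ca^{-1/2}$.

Summation by parts, and summation of (10) over $k$, now give respectively
$$\sum_k(1+|k|)\,|\delta_{k+1}-\delta_k|\le C,\qquad \sum_k(1+|k|)\,m_k|\delta_k|\le C\sqrt a .$$
By (9), the jump of $e_k$ in (8) is
$$\big(a\alpha^2/4+O(\sqrt a)\big)(\delta_{k+1}-\delta_k)+O(m_k|\delta_k|),$$
with an additional $O(1)$ in the finitely many cells that differ. Comparing with (8) for $\psi=d$ yields
$$\partial_v\bar e=\frac{a\alpha^2}{4}\,\partial_v\bar d+O(\sqrt a)=\frac{a\alpha^3}4+O(\sqrt a).$$
Subtracting $\bar e$ completes the proof. ∎

Call a subset of $\mathbb R$ *thin* if it is a countable union of sets, each of which can be covered for every $n$ by $Cn^C$ intervals of length $e^{-n}$. Thin sets have Hausdorff dimension zero.

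**Proposition 2.** *Fix a comb.*

1. *For every $a$, the set of $\theta$ for which $\alpha(a,\theta)$ is irrational is thin.*
2. *For every thin set $S$ of prices, the set of $a$ for which $\alpha(a,\theta)$ is irrational for some $\theta\in S$ is thin.*

*Proof.* There are countably many values of $z^0$. Part 1 therefore follows from Lemma 4(1) and (2).

For part 2, each $G_z$ is analytic and nonconstant. So every $a$ has a neighborhood $J$, with rational endpoints, on which $|G_z^{(r)}|\ge1/j$ for some integers $r,j\ge1$. By countability, we may fix $J,r,j,z^0$, a compact set of $z$, and one of the pieces of $S$.

Choose $e^{-n}$-nets of polynomial size within this family of functions and within this piece. If $G_z(a)=\theta$, then $|G(a)-\theta'|\le2e^{-n}$ for some net elements $G,\theta'$. By Rolle's theorem, this inequality defines at most $2r+2$ subintervals of $J$. Taking an $r$th finite difference shows that each has length at most $Ce^{-n/r}$. This is the required cover, after reindexing $n$. ∎

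### C. Structure of the Equilibrium Vocabularies

We can now carry periodicity from the root through the network.

**Theorem 1.** *Fix a network and sources satisfying Assumptions 1 and 2. For Lebesgue-almost every $\xi$, consider the game with sources $p_0,p_1^\xi,\dots,p_N^\xi$ and noise satisfying Assumption 3. Every local limit of every sequence of its Nash equilibria is commensurate.*

*Proof.* Fix $i\ge1$. Let $\Omega(x)$ be the set of combs $\omega_i$ that the recursion in Lemma 2 can produce when $Y_1,\dots,Y_{i-1}$ are ground states with integer periods, at any prices.

This set does not depend on $\xi_i$. It is also countable. Indeed, at each stage there are countably many periodic assignments. By (7), each determines at most one ground state, whatever the price.

Call $x$ *exceptional at* $\theta$ if the spacing for $a_i(x)\,dt+\omega$ at price $\theta$ is irrational for some $\omega\in\Omega(x)$. The equilibrium price depends on $\xi$ and possibly on the subsequence. We handle all prices at once by comparing two signal values.

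For almost every pair $(x_1,x_2)$, the affine map
$$\xi_i\longmapsto\big(a_i(x_1),a_i(x_2)\big)$$
is invertible. Fix such a pair and the other perturbations. For each value of $a_i(x_2)$, Proposition 2(1) shows that the prices at which $x_2$ is exceptional form a thin set $S$. By Proposition 2(2), only a null set of values of $a_i(x_1)$ makes $x_1$ exceptional at a price in $S$. Thus, for almost every $\xi_i$, the two points are not exceptional at a common price.

The sets involved are projections of Borel sets, hence Lebesgue measurable. By Fubini's theorem, for almost every $\xi$ the pairs exceptional at a common price form a null set. Fix $\xi$ with this property for every $i$. For any price, its exceptional set $B$ has $B\times B$ null. Therefore $B$ is null.

Now take a local limit, with prices $\theta_i$. Almost surely, $x$ is not exceptional for any agent $i$ at $\theta_i$. By Lemma 2 and Poincaré recurrence, the tuple of vocabularies is almost surely, for every $Q$, a limit of its own distant translates by multiples of $Q$.

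We know that $Y_0=\mathbb Z$. Suppose $Y_0,\dots,Y_{i-1}$ have common period $Q$. Then $\omega_i$ belongs to $\Omega(x)$, and it is nonzero because $P_{ii}<1$. The spacing of $Y_i$ is therefore rational. Lemma 1(4), rescaled to period $Q$, makes $Y_i$ periodic with an integer period. Induction completes the proof. ∎

The single root is needed. Two agents who hear nobody have word densities in a ratio proportional to the cube root of their likelihood ratio. This is irrational almost everywhere, unless the likelihood ratio is constant on a set of positive measure.

For an agent who hears only the root, the environment is a multiple of the unit comb, and we can say more.

**Lemma 5.** *For the unit comb, $G_z$ depends only on $\alpha$, and $G_\alpha'(a)>0$ for every irrational $\alpha$ and every $a>0$.*

*Proof.* A change in $\phi_1$ only translates $s$, so take $\phi_1=0$. Then $G_\alpha=\alpha\,\partial_\alpha\bar e-\bar e$.

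Put $E=\overline{d^3}$. When $\bar e$ is differentiated in $a$, the terms involving $\partial_ay$ cancel, by (4) and the substitution $s\mapsto s+\alpha$. Hence $\partial_a\bar e=E/12$. The uniform Lipschitz bounds in Lemma 4 allow us to exchange derivatives, giving
$$12G_\alpha'=\alpha\,\partial_\alpha E-E .$$
Let $d_*$ and $d^*$ be the infimum and supremum of $d_0(s)$. Since $E\le\alpha(d^*)^2$, it suffices to prove $\partial_\alpha E>(d^*)^2$.

The two solutions $y^\pm$ in (8) have assignments that differ only in whether atom $0$ belongs to cell $0$ or cell $1$. Reflection and uniqueness give $y_k^+=-y^-_{1-k}$. So $\delta=y^+-y^-$ satisfies $\delta_k=\delta_{1-k}$. By (7), $\delta$ is monotone and of constant sign for $k\ge1$.

All the numbers $-k(d_k^+-d_k^-)$ therefore have the same sign, and $d_0^+=d_0^-$. Formula (8) and $\bar d=\alpha$ yield
$$\sum_k|k|\,|d_k^+-d_k^-|=1,\qquad \partial_\alpha E=\sum_k|k|\,\big|(d_k^+)^3-(d_k^-)^3\big| .$$
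The absolute jumps of $d_0(s)^3$ around the circle sum to at least twice its oscillation. This holds for its step approximations and passes to the limit. Consequently,
$$\partial_\alpha E\ge\max\big\{3d_*^2,\ 2\big((d^*)^3-d_*^3\big)\big\}.$$

The first bound suffices if $d^*<\sqrt3\,d_*$. Suppose instead that $d^*\ge\sqrt3\,d_*$. If $\alpha<1$ and $j=\lfloor1/\alpha\rfloor$, then (6) places all gaps in $[1/(j+1),1/j]$. This forces $j=1$ and $d^*\ge\sqrt3/2$. If $\alpha>1$, the last inequality holds because $d^*\ge\alpha$. In both cases,
$$\partial_\alpha E\ge2(1-3^{-3/2})(d^*)^3>(d^*)^2 . \qquad ∎$$

From now on, $F$ and $\rho=1/\alpha$ refer to the unit comb. They do not depend on the sources or the network. We state the result for agent $1$, but it applies to every agent who hears only the root. Write
$$\epsilon=P_{10},\qquad \ell=\frac{p_1}{p_0},\qquad a(x)=\frac{1-\epsilon}{\epsilon}\,\ell(x).$$

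**Theorem 2.** *Under Assumptions 1–3, the following hold.*

1. *For every $\theta>0$, the function $\rho(\cdot,\theta)$ is continuous, nondecreasing and unbounded. It takes each rational value in its range on an interval of positive length. It is irrational only on a set of Hausdorff dimension zero.*
2. *There is a $\theta$ with $\int\lambda_0(x)\rho(a(x),\theta)\,dx=1$. For any such $\theta$ and any sequence of equilibria, the empirical distribution of agent $1$'s words converges weakly to the density*
$$\lambda_1(x)=\lambda_0(x)\,\rho\!\left(\frac{1-\epsilon}{\epsilon}\,\frac{p_1(x)}{p_0(x)},\ \theta\right). \tag{11}$$
*Her loss satisfies*
$$M^2\Delta_1\longrightarrow\epsilon Z^3\left[\frac1{12}+\int_0^1\lambda_0(x)F(a(x),\theta)\,dx-\theta\right].$$
3. *If $\ell$ is continuously differentiable and $\ell'\ne0$ almost everywhere, then $\lambda_1/\lambda_0$ is rational almost everywhere, and $(Y_0,Y_1)$ is commensurate in every local limit.*

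*Proof.* Continuity is Lemma 1(2). Unboundedness follows from $d_k\le C(\theta/a)^{1/3}$. The dimension statement is Proposition 2(2).

Let $\alpha^*$ be irrational. By Lemmas 1(3) and 4(2), we have $\alpha(a,\theta)>\alpha^*$ exactly when $\theta>G_{\alpha^*}(a)$. Lemma 5 then makes $\rho$ nondecreasing in $a$.

A given rational spacing occurs for prices in an interval $[\theta_-(a),\theta_+(a)]$ of positive length. Its endpoints are limits of $G_{\alpha^*}(a)$ as $\alpha^*$ approaches that rational from either side. They are nondecreasing in $a$. They are also continuous, because these functions $G_{\alpha^*}$ are uniformly bounded on complex neighborhoods.

If $\theta_-(a)<\theta\le\theta_+(a)$, both inequalities persist when $a$ increases slightly. If $\theta=\theta_-(a)$, the price stays in the interval when $a$ decreases slightly. This proves part 1.

For part 2, take a local limit and put $\theta=\theta_1/\epsilon$. By Lemma 2, $Y_1$ is a ground state for $a(x)\,dt+\sum_n\delta_n$ at price $\theta$. Conditional on $x$, it is stationary under integer translations. By Lemma 1(1), its expected number of words per unit length is $\rho$, and its expected distortion per unit length is $F-\theta\rho$.

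Averaging over the root's words proves (11) and its normalization along the subsequence. Undoing the magnification, and using (3) with $\Delta_0\sim Z^3/(12M^2)$, gives the loss.

If two prices satisfy the normalization, monotonicity and continuity make $\rho(a(x),\cdot)$ constant between them for every $x$. By (5), $F-\theta\rho$ is constant there too. So the limits depend neither on the subsequence nor on the choice of price.

Under the hypothesis of part 3, the preimage under $\ell$ of a null set is null. Part 1 gives rationality almost everywhere. Recurrence and Lemma 1(4) then give periodicity, as in Theorem 1. ∎

### D. Overlap and Communication Frequency

Where $\rho=1$, recurrence, Lemma 1(4) and (4) give $Y_1=\mathbb Z$. We therefore define the *overlap* as
$$\mathcal O=\Pr(Y_1=Y_0)=\int_{\{\lambda_1=\lambda_0\}}\lambda_0(x)\,dx .$$
It is the limiting fraction of the root's words that lie in long stretches on which the two vocabularies agree.

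**Corollary 1.** *In the setting of Theorem 2, $\mathcal O=1$ whenever $(1-\epsilon)(\max\ell-\min\ell)\le3\epsilon$. Further, put*
$$\ell_*=\left(\frac{\int p_1^{1/3}}{\int p_0^{1/3}}\right)^3 .$$
*Suppose that, for $x$ drawn from $\lambda_0$, the law of $\ell(x)$ has a continuous density $f$ near $\ell_*$. Then, as $\epsilon\to0$,*
$$\mathcal O=3f(\ell_*)\sqrt{\ell_*\epsilon}+o(\sqrt\epsilon).$$

*Proof.* By the uniform approximation in Lemma 4, the edges of the plateau $\alpha=1$ are
$$\theta_\pm=\partial_\alpha\bar e(1\pm)-a/12 .$$
For $\alpha=1+\tau$, the code has isolated two-atom cells with frequency $\tau$. For $\alpha=1-\tau$, it has isolated empty cells with the same frequency. Apply this to the step approximations and let $n\to\infty$. The right derivative is $\sum_k(e_k-a/12)$ for a single two-atom cell. The left derivative is minus this sum for a single empty cell.

By symmetry, the exceptional word sits at a half-integer in both cases. The sum $\sum_k(d_k-1)$ is $1$ in the first case and $-1$ in the second. Write
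$$\frac{d^3}{12}=\frac1{12}+\frac{d-1}4+\Phi(d),\qquad \Phi(d)=\frac{(d-1)^2(d+2)}{12},$$
and define, minimizing over sequences with nonnegative gaps,
$$W(u_0)=\min\sum_{k\ge0}\big[a\,\Phi(1+u_{k+1}-u_k)+u_{k+1}^2\big].$$
Each half of the exceptional configuration solves this convex problem, by (4). Hence
$$\theta_-=\frac a6-2W(\tfrac12),\qquad \theta_+=\frac a6+\frac12+2W(-\tfrac12).$$

The plateau thus contains $[a/6,\,a/6+1/2]$. If $\max a(x)-\min a(x)\le3$, one price lies in it for every $x$. That price satisfies the normalization, which proves the first claim.

Replacing $\Phi(d)$ by $(d-1)^2/4$ gives a quadratic problem with minimum $u_0^2(\sqrt{1+a}-1)/2$. The minimizers of both problems satisfy $|d_k-1|=O(a^{-1/2})$, by (9) and by the explicit geometric solution. Therefore $W(\pm\frac12)=\sqrt a/8+O(1)$, and
$$\theta_\pm=\frac a6\pm\frac{\sqrt a}4+O(1).$$
At a large price $\theta$, the plateau has endpoints $a=6\theta\pm\frac32\sqrt{6\theta}+O(1)$.

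Now multiply the measure and the price by $\epsilon$. By Lemma 1(2), if $6\epsilon\theta=\gamma$ is held fixed, then $\rho(a(x),\theta)\to(\ell(x)/\gamma)^{1/3}$ uniformly. Monotonicity and the normalization force $6\epsilon\theta\to\ell_*$ in equilibrium. In terms of $\ell$, the plateau shrinks to $\ell_*$ and has length $(3+o(1))\sqrt{\ell_*\epsilon}$. Integrating $f$ over it proves the second claim. ∎

## IV. Examples

Let $p_0(x)=1$ and $p_1(x)=x+\frac12$. Without communication, agent $1$ has a smooth point density proportional to $(x+\frac12)^{1/3}$. For every $0<\epsilon<1$, Theorem 2 makes her point density continuous and nondecreasing, but locally constant and rational outside a set of dimension zero.

Here $f=1$ on $(\frac12,\frac32)$ and $\ell_*\approx0.971$. The overlap is therefore about $2.96\sqrt\epsilon$ for small $\epsilon$. In that regime the point density is nonconstant and has infinitely many steps. For $\epsilon\ge1/4$, one step covers the whole interval.

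The pattern on a step can be found from (4). With the root's words at the integers, the step $\rho=2$ has $Y_1=\frac12\mathbb Z$. The listener keeps every word she hears and inserts one between each pair. On the step $\rho=3/2$, up to integer translation,
$$Y_1=\{-u,\ \tfrac12,\ 1+u\}+2\mathbb Z,$$
where $u$ is the smaller root of $3u^2-(5+8/a)u+\frac34=0$. For $a=8$, this gives $u=1-\sqrt3/2\approx0.134$. She inserts a word in every second gap and shifts the borrowed words to make room.

## V. Conclusion

On acyclic networks with one root, and under Assumptions 1–3, equilibrium vocabularies can differ while remaining rigidly related. For almost all sources, in the sense of Section II, they have a common local period at high resolution. For a direct listener, the ratio of word counts follows a complete devil's staircase, and local agreement with the speaker is just one of its steps.

Networks with cycles remain open, since a listener there alters the comb that she hears. We also do not know whether Theorem 1 needs its perturbation when the likelihood ratios are smooth and suitably nondegenerate. Other natural directions are vector sources and noise wide enough to blur neighboring words, where irrational ratios may return.
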